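\documentclass[11pt,a4paper]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{hyperref}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\DeclareMathOperator{\spa}{span}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\iw}{\tfrac{1}{w}}

\title{Inverse optimization under the weighted span objective:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An inverse optimization problem asks for a change of costs that makes a prescribed solution optimal. The weighted span of such a change is the length of the shortest interval containing all of its weighted coordinates. B\'erczi, Mendoza-Cadena and Varga proved that the weighted span can be minimized, subject to lower and upper bounds, with $O(n^2W^6)$ calls to an optimization oracle. Here $n$ is the size of the ground set, and $W$ is the sum of the reciprocal weights, which are scaled to be integers. Their proof is a long case analysis.

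We give a short and elementary proof with the better bound $O(W^2)$. The algorithm is a cutting-plane loop in two variables, and the bound holds because no two cuts have the same gradient. The version with multiple costs and the min-max formula follow at once. In a separate section, we show that one extra step makes the loop strongly polynomial for arbitrary weights, which answers a question of the same authors.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
\label{sec:intro}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Suppose that a solution of a combinatorial optimization problem has been fixed in advance, and that we may adjust the costs until no other solution is cheaper. Inverse optimization is concerned with finding the best such adjustment. The subject began with the work of Burton and Toint~\cite{BT} on shortest paths; see~\cite{AO,Heu} for background.

The adjustment is usually measured by a norm. B\'erczi, Mendoza-Cadena and Varga~\cite{II} proposed to measure instead how unevenly it treats the elements, and called the resulting objective the \emph{weighted span}. Their main theorem states that this objective can be minimized under bound constraints by a pseudo-polynomial algorithm, which is strongly polynomial for unit weights. The purpose of this note is to give a simple proof of that theorem.

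\paragraph*{Previous work.}
The only proof of the theorem that we know of is the original one. It builds on Newton-type methods for the $\ell_\infty$-norm due to Zhang and Liu~\cite{ZL} and to B\'erczi, Mendoza-Cadena and Varga~\cite{I}. It first shows that an optimal adjustment is described by two parameters. It then splits the parameter plane into $O(n^2)$ regions, characterizes feasibility in each, and runs in each an algorithm with twelve update formulas and twenty-seven cases. One can also obtain a polynomial algorithm from the general theory of the ellipsoid method~\cite{GLS}, as Ahuja and Orlin~\cite{AO} did for the $\ell_1$- and $\ell_\infty$-norms. We do not use that theory.

Our proof keeps the two-parameter description from~\cite{II} and combines it with the cutting-plane method of Cheney and Goldstein~\cite{CG} and Kelley~\cite{Kel}. Cutting planes were applied to inverse integer programming by Wang~\cite{Wang}; see also~\cite{BCZ,BR}. Bounding the number of iterations by counting slopes is a familiar device for the one-dimensional discrete Newton method, which is surveyed by Radzik~\cite{Rad}. A related count, applied to pairs of solutions within one region, appears in~\cite[Lemma~6]{II}.

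\paragraph*{Problem formulation.}
We work in the setting of~\cite{II}. Write $[k]=\{1,\dots,k\}$, and $h(X)=\sum_{s\in X}h(s)$ for a function $h$ and a set $X$. An instance consists of a set $S$ of $n\ge1$ elements, a family $\cF\subseteq2^S$, a member $F^*\in\cF$, costs $c\in\R^S$, positive weights $w\in\R^S$, and bounds $\ell\le u$, where $\ell(s)\in\R\cup\{-\infty\}$ and $u(s)\in\R\cup\{+\infty\}$. The family is accessed through an oracle $\cO$ that, given $c'\in\R^S$, returns some $F\in\cF$ minimizing $c'(F)$. A \emph{deviation vector} $p\in\R^S$ is \emph{feasible} if
\begin{enumerate}[label=(\alph*)]\itemsep0em
\item\label{it:a} $(c-p)(F^*)\le(c-p)(F)$ for every $F\in\cF$, and
\item\label{it:b} $\ell\le p\le u$.
\end{enumerate}
It is \emph{optimal} if, among the feasible vectors, it minimizes
\[
\spa_w(p)=\max_{s\in S}w(s)p(s)-\min_{s\in S}w(s)p(s).
\]
To \emph{solve} an instance means to find an optimal vector or to report correctly that no feasible vector exists. As in~\cite{II}, the weights are scaled so that every $1/w(s)$ is an integer. We put $W=\iw(S)$, which is denoted by $\|w\|_{-1}$ there. Note that $n\le W$.

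\paragraph*{Our results.}
The main theorem of~\cite{II} (Corollary~11 there, deduced from Theorem~10) says that every instance can be solved with $O(n^2W^6)$ calls to $\cO$. We prove this with $O(W^2)$ calls, and we retain strong polynomiality for unit weights (Theorem~\ref{thm:main}). We do so by replacing the algorithm of~\cite{II}, not by reanalyzing it.

Two observations account for the simplification. First, the amount by which $F^*$ fails to be optimal is a convex function of the two parameters on the whole plane, even when bounds are present. So there is no need for regions. Second, if all cuts are kept, then no gradient can occur twice. So there is no need to track how the iterates move, and no separate feasibility criterion is required.

\medskip

Sections~\ref{sec:dev} and~\ref{sec:alg} contain the entire proof and rely on no outside result. Section~\ref{sec:minmax} derives the other two results of~\cite{II}, namely the extension to multiple costs and the min-max formula. Section~\ref{sec:strong} is a supplement: it gives a variant that makes $O(n^5\log^3n)$ calls for arbitrary weights, settling the problem posed in~\cite[Section~5]{II}.

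%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Optimal deviation vectors}
\label{sec:dev}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Condition~\ref{it:a} says that for every $F\in\cF$ the \emph{excess}
\begin{equation}\label{eq:excess}
e_F(p)=c(F^*)-c(F)+p(F\setminus F^*)-p(F^*\setminus F)
\end{equation}
is at most zero. Hence, if the weighted coordinates of $p$ have to lie in an interval $[x,y]$, then it is best to make $p$ as large as possible on $F^*$ and as small as possible elsewhere. Accordingly, for $z=(x,y)\in\R^2$ we define
\[
p_z(s)=\begin{cases}
\min\{u(s),\,y/w(s)\}&\text{if }s\in F^*,\\
\max\{\ell(s),\,x/w(s)\}&\text{if }s\in S\setminus F^*,
\end{cases}
\qquad\qquad
g(z)=\max_{F\in\cF}e_F(p_z).
\]
Omitting the inequalities that involve an infinite bound, let
\begin{align*}
P_0&=\{(x,y)\in\R^2\mid x\le y,\text{ and } x/w(s)\le u(s),\ \ell(s)\le y/w(s)\text{ for all }s\in S\},\\
K&=\{z\in P_0\mid g(z)\le0\}.
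\end{align*}
The next lemma reduces the problem to minimizing $y-x$ over $K$. It is essentially~\cite[Lemma~1 and Corollary~2]{II}, and we include its proof.

\begin{lemma}\label{lem:plane}
\mbox{}
\begin{enumerate}[label=\textup{(\roman*)}]\itemsep0em
\item\label{it:i} If $z=(x,y)\in K$, then $p_z$ is feasible and $\spa_w(p_z)\le y-x$.
\item\label{it:ii} If $p$ is feasible, then $\spa_w(p)=y-x$ for some $(x,y)\in K$.
\end{enumerate}
\end{lemma}

\begin{proof}
A point $z=(x,y)$ lies in $P_0$ exactly when all the intervals
\[
I_s=[\ell(s),u(s)]\cap[x/w(s),\,y/w(s)]\qquad(s\in S)
\]
are nonempty. In that case $p_z(s)$ is the right endpoint of $I_s$ for $s\in F^*$, and the left endpoint for $s\notin F^*$. In particular, $p_z$ satisfies~\ref{it:b} and has weighted span at most $y-x$. Since $g(z)\le0$ is condition~\ref{it:a} for $p_z$, this proves~\ref{it:i}.

For~\ref{it:ii}, let $x=\min_s w(s)p(s)$, $y=\max_s w(s)p(s)$ and $z=(x,y)$. Then $p(s)\in I_s$ for all $s$. Thus $z\in P_0$, and we have $p_z\ge p$ on $F^*$ and $p_z\le p$ on $S\setminus F^*$. By~\eqref{eq:excess}, $e_F(p_z)\le e_F(p)\le0$ for all $F\in\cF$, so $z\in K$.
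\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Algorithm}
\label{sec:alg}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The algorithm stores a list of inequalities that defines a polyhedron $P$ with $K\subseteq P\subseteq P_0$. It minimizes $y-x$ over $P$, and if the minimizer is not in $K$, it adds an inequality that cuts this point off. We describe the two operations and then count the iterations.

\subsection{Finding a cut}

\begin{lemma}\label{lem:cut}
The function $g$ is the pointwise maximum of a finite family $\cA$ of affine functions, each of the form
\begin{equation}\label{eq:form}
f(x,y)=\gamma+ax-by,\qquad a=\iw(A),\quad b=\iw(B),\quad A\subseteq S\setminus F^*,\quad B\subseteq F^*.
\end{equation}
Given $z\in\R^2$, one call to $\cO$ and $O(n)$ arithmetic operations yield an $f\in\cA$ that is \emph{active} at $z$, meaning that $f(z)=g(z)$.
\end{lemma}

\begin{proof}
For $F\in\cF$ and $z=(x,y)$, equation~\eqref{eq:excess} reads
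\[
e_F(p_z)=c(F^*)-c(F)+\sum_{s\in F\setminus F^*}\max\Big\{\ell(s),\frac{x}{w(s)}\Big\}
+\sum_{s\in F^*\setminus F}\max\Big\{-u(s),-\frac{y}{w(s)}\Big\}.
\]
Let $\cA$ consist of all functions obtained by choosing $F\in\cF$ and replacing each maximum on the right by one of its finite entries. These functions have the form~\eqref{eq:form}, and each is at most $g$ everywhere. Given $z$, call $\cO$ with the costs $c-p_z$. The returned set $F$ maximizes $e_F(p_z)$. Taking from each maximum an entry that attains it at $z$ gives an $f\in\cA$ with $f(z)=e_F(p_z)=g(z)$.
\end{proof}

\subsection{Solving the relaxation}

Minimizing over $P$ takes a single step of Fourier--Motzkin elimination.

\begin{lemma}\label{lem:lp}
Let $P\subseteq\R^2$ be given by inequalities $\gamma_i+a_ix-b_iy\le0$ with $b_i\ge0$ for $i\in[m]$, one of which is $x-y\le0$. With $O(m^2)$ arithmetic operations one can either find a minimizer of $y-x$ over $P$ or detect that $P$ is empty.
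\end{lemma}

\begin{proof}
Put $\delta=y-x$ and $d_i=b_i-a_i$, so that the $i$th inequality becomes $d_ix+b_i\delta\ge\gamma_i$. For fixed $\delta$, the number $(\gamma_i-b_i\delta)/d_i$ is a lower bound on $x$ if $d_i>0$, and an upper bound if $d_i<0$. Therefore a suitable $x$ exists if and only if
\begin{equation}\label{eq:fm}
b_i\delta\ge\gamma_i\ \text{ whenever }d_i=0,\qquad
\Big(\frac{b_i}{d_i}-\frac{b_j}{d_j}\Big)\delta\ge\frac{\gamma_i}{d_i}-\frac{\gamma_j}{d_j}\ \text{ whenever }d_i>0>d_j.
\end{equation}
Each of these $O(m^2)$ conditions has the form $\lambda\delta\ge\nu$ with $\lambda\ge0$, and $\delta\ge0$ is among them. If one of them has $\lambda=0<\nu$, then $P$ is empty. Otherwise the least possible $\delta$ is the largest ratio $\nu/\lambda$ with $\lambda>0$. For $x$ we then take its largest lower bound, or failing that its smallest upper bound, or $0$ if it has no bounds.
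\end{proof}

\subsection{Counting the iterations}

The inequalities of $P_0$ and the \emph{cuts} $f\le0$ with $f\in\cA$ all have the form required by Lemma~\ref{lem:lp}. Thus the two lemmas implement every line of Algorithm~\ref{alg}.

\begin{algorithm}[ht]
\caption{Minimizing the weighted span under bound constraints.}\label{alg}
\DontPrintSemicolon
$P\gets P_0$\;
\While{$P\ne\emptyset$}{
  $z\gets$ a point of $P$ minimizing $y-x$\;
  $f\gets$ a member of $\cA$ that is active at $z$\;
  \lIf{$f(z)\le0$}{\Return{$p_z$}}
  add the cut $f\le0$ to the description of $P$\;
}
\Return{\textup{\texttt{Infeasible}}}\;
\end{algorithm}

\begin{thm}\label{thm:main}
Algorithm~\ref{alg} solves every instance with at most
\[
\big(\iw(S\setminus F^*)+1\big)\big(\iw(F^*)+1\big)+1=O(W^2)
\]
calls to $\cO$. For unit weights it is strongly polynomial, provided that $\cO$ is.
\end{thm}

\begin{proof}
\emph{Number of calls.} We claim that no two cuts added by the algorithm have the same pair $(a,b)$ in~\eqref{eq:form}. Suppose that $f\le0$ is added at the point $z$, and that $f'\le0$ is added later at the point $z'$. Since $f$ is active at $z$, and since $z'$ satisfies the first cut but violates the second,
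\begin{equation}\label{eq:key}
f'(z)\le f(z)\qquad\text{and}\qquad f'(z')>0\ge f(z').
\end{equation}
So $f'-f$ is not constant, which proves the claim. Now $a$ and $b$ are integers with $0\le a\le\iw(S\setminus F^*)$ and $0\le b\le\iw(F^*)$, and every call except possibly the last produces a cut. The bound follows.

\medskip\noindent
\emph{Infeasibility.} Every $f\in\cA$ satisfies $f\le g$, so $K\subseteq P\subseteq P_0$ holds throughout. If $P$ becomes empty, then $K$ is empty, and there is no feasible vector by Lemma~\ref{lem:plane}\ref{it:ii}.

\medskip\noindent
\emph{Optimality.} If $p_z$ is returned, then $g(z)=f(z)\le0$, so $z\in K$. As $z$ minimizes $y-x$ over $P\supseteq K$, it does so over $K$. By Lemma~\ref{lem:plane}, $p_z$ is optimal.

\medskip\noindent
\emph{Running time.} The list has $O(W^2)$ inequalities, so an iteration takes $O(W^4)$ arithmetic operations besides the call to $\cO$. For unit weights we have $W=n$. Finally, for rational input all numbers have polynomial size. Indeed, each coefficient of a cut is, up to the signs of its terms, a sum of $O(n)$ of the numbers $c(s)$, $\ell(s)$, $u(s)$, $1/w(s)$, and each point $z$ is computed from at most three inequalities by a constant number of operations.
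\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Multiple costs and the min-max formula}
\label{sec:minmax}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Now let cost functions $c^1,\dots,c^k$ be given, and call $p$ feasible if it satisfies~\ref{it:b} and satisfies~\ref{it:a} for each of them.

\begin{cor}\label{cor:multi}
An instance with $k$ cost functions can be solved with $O(kW^2)$ calls to $\cO$.
\end{cor}

\begin{proof}
Neither $p_z$ nor $P_0$ depends on the costs. Let $g$ be the maximum of the $k$ functions belonging to $c^1,\dots,c^k$, and let $\cA$ be the union of the $k$ families. Lemma~\ref{lem:plane} holds with the same proof, and an active member of $\cA$ is found with $k$ calls. The range of $(a,b)$ is as before, so the proof of Theorem~\ref{thm:main} gives correctness and the same bound on the number of iterations.
\end{proof}

We also recover the min-max formula of~\cite[Theorem~12]{II}. For $F\in\cF$ and $j\in[k]$, put
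\[
\gamma^j_F=c^j(F^*)-c^j(F),\qquad b_F=\iw(F^*\setminus F),\qquad d_F=\iw(F^*)-\iw(F).
\]

\begin{cor}\label{cor:minmax}
If $\ell\equiv-\infty$ and $u\equiv+\infty$, then the minimum weighted span of a feasible vector is $\max\{0,\omega_1,\omega_2\}$, where $\max\emptyset=-\infty$ and
\begin{align*}
\omega_1&=\max\big\{\gamma^j_F/b_F\bigm| j\in[k],\ F\in\cF\setminus\{F^*\},\ d_F=0\big\},\\
\omega_2&=\max\bigg\{\frac{\gamma^{i}_F/d_F-\gamma^{j}_G/d_G}{b_F/d_F-b_G/d_G}\biggm| i,j\in[k],\ F,G\in\cF,\ d_F>0>d_G\bigg\}.
\end{align*}
\end{cor}

\begin{proof}
With $\delta=y-x$, the set $K$ is given by $\delta\ge0$ and the inequalities $d_Fx+b_F\delta\ge\gamma^j_F$ for $F\in\cF\setminus\{F^*\}$ and $j\in[k]$. If $F\ne F^*$ and $d_F\ge0$, then $F^*\not\subseteq F$, so $b_F>0$. Hence, for this system, every coefficient of $\delta$ in~\eqref{eq:fm} is positive, and the least $\delta$ satisfying~\eqref{eq:fm} is $\max\{0,\omega_1,\omega_2\}$. Now apply Lemma~\ref{lem:plane}.
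\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Removing the dependence on the weights}
\label{sec:strong}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Nothing above depends on this section. We return to a single cost function and drop the assumption that $1/w$ is integral. The change to the algorithm is that we move to the boundary of $K$ before cutting, in the spirit of Veinott's supporting hyperplane method~\cite{Vei}.

Describe an interval $[x,y]$ by its center $t$ and radius $r$, so that $(x,y)=(t-r,t+r)$. A function~\eqref{eq:form} becomes $\gamma+(a-b)t-(a+b)r$. If it is not constant, then $a+b>0$, and the cut $f\le0$ is equivalent to
\[
r\ge\hat f(t),\qquad\text{where}\quad \hat f(t)=\frac{\gamma+(a-b)t}{a+b}.
\]
In Algorithm~\ref{alg}, just before the cut is added, write $z=(t-r,t+r)$ and run the following Newton iteration with $t$ fixed.

\medskip\noindent
\textbf{Lifting step.} If $f$ is constant, return \texttt{Infeasible}. Otherwise set $r\gets\hat f(t)$ and find an $f'\in\cA$ that is active at $(t-r,t+r)$. If $f'$ is positive at this point, set $f\gets f'$ and repeat. If not, proceed to add the cut $f\le0$.
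\medskip

At the start of each repetition, $f$ is active and positive at the current point. Hence a constant $f$ shows that $K=\emptyset$, and otherwise $r$ strictly increases. The cuts still come from $\cA$, so the infeasibility and optimality arguments of Theorem~\ref{thm:main} remain valid. Increasing $r$ preserves membership in $P_0$, so a lifting step that produces a cut $f\le0$ ends at a point of $K$ with center $t$ and radius $\hat f(t)$.

A \emph{signed sum} of $v\in\R^N$ is a number $\varepsilon^{\top}v$ with $\varepsilon\in\{-1,0,1\}^N$. We use the following lemma of Goemans, published in~\cite{Rad}; see also~\cite[Lemma~3.5]{DKNV}. It is usually stated for $v\ge0$, but the signs of the coordinates do not affect the set of signed sums.

\begin{lemma}[Goemans]\label{lem:goemans}
A sequence of positive signed sums of $v\in\R^N$ in which each term is at most half of the preceding one has length $O(N\log N)$.
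\end{lemma}

The next lemma adapts the analysis of the discrete Newton method in~\cite{Rad,WYZ}. It will bound both the length of a lifting step and the number of cuts.

\begin{lemma}\label{lem:newton}
Let $v\in\R^N$ and $M>0$. For $i\in[q]$, let $\phi_i(\xi)=(\beta_i-\alpha_i\xi)/\mu_i$, where $\alpha_i\ne0$ and $\beta_i$ are signed sums of $v$, and $M\le\mu_i\le2M$. Suppose that $\xi_1,\dots,\xi_q$ are distinct reals such that $\phi_i(\xi_i)\ge0$ for all $i$, and
\[
\phi_i(\xi_j)\le0\quad\text{and}\quad\phi_j(\xi_i)\le\phi_i(\xi_i)\qquad\text{for all }i<j.
\]
Then $q=O(N^2\log N)$.
\end{lemma}

\begin{proof}
By keeping at least half of the indices and replacing $\xi$ by $-\xi$ if necessary, we may assume that all $\alpha_i$ are positive. Put $\sigma_i=\alpha_i/\mu_i$ and $h_i=\phi_i(\xi_i)$, and let $\tau_i=\beta_i/\alpha_i=\xi_i+h_i/\sigma_i$ be the root of the decreasing function $\phi_i$. For $i<q$ we have $\xi_i\le\tau_i\le\xi_{i+1}$ and
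\[
h_i\ge\phi_{i+1}(\xi_i)=h_{i+1}+\sigma_{i+1}(\xi_{i+1}-\xi_i).
\]
As $\xi_{i+1}>\xi_i$, this gives $h_i>0$. As $\xi_{i+1}-\xi_i\ge h_i/\sigma_i$, it also gives $h_{i+1}/h_i+\sigma_{i+1}/\sigma_i\le1$. Consequently $\sigma_{i+1}\le\sigma_i$ and $h_{i+1}\sigma_{i+1}\le h_i\sigma_i/4$.

Now consider
\[
E_i=\alpha_i\beta_{i+1}-\alpha_{i+1}\beta_i=\mu_i\mu_{i+1}\,\sigma_i\,\phi_{i+1}(\tau_i).
\]
From $h_{i+1}\le\phi_{i+1}(\tau_i)\le\phi_{i+1}(\xi_i)\le h_i$ we get $M^2h_{i+1}\sigma_{i+1}\le E_i\le4M^2h_i\sigma_i$. Therefore $0<E_{i+3}\le E_i/4$ for $i\le q-5$. Every $E_i$ is a signed sum of the vector of dimension $2N^2$ that lists each entry of $vv^\top$ twice. Apply Lemma~\ref{lem:goemans} to the terms $E_1,E_4,E_7,\dots$ of index at most $q-2$.
\end{proof}

\begin{thm}\label{thm:strong}
With the lifting step, Algorithm~\ref{alg} solves every instance with arbitrary positive weights using $O(n^5\log^3n)$ calls to $\cO$. It is strongly polynomial, provided that $\cO$ is.
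\end{thm}

\begin{proof}
For $\theta\in\R$, let $v_\theta$ be the vector of dimension at most $5n$ that lists the numbers $c(s)$, $1/w(s)$, $\theta/w(s)$ and the finite bounds $\ell(s)$, $u(s)$. The sets $A$ and $B$ in~\eqref{eq:form} are disjoint. Thus, by the construction of $\cA$, the numbers $b\pm a$, $\gamma+(a-b)\theta$ and $\gamma-(a+b)\theta$ are signed sums of $v_\theta$ for every member of $\cA$.

\medskip\noindent
\emph{Length of a lifting step.} Let $f_i$ and $\xi_i$ be the function $f$ and the radius $r$ at the start of the $i$th repetition, ignoring a final constant function. Put $\phi_i(\xi)=f_i(t-\xi,t+\xi)$. The $\xi_i$ strictly increase, and $\phi_i$ is decreasing, positive at $\xi_i$ and zero at $\xi_{i+1}$. Moreover, $\phi_j(\xi_i)\le\phi_i(\xi_i)$ because $f_i$ is active. Lemma~\ref{lem:newton} with $v=v_t$ and $\mu_i=1$ shows that there are $O(n^2\log n)$ repetitions.

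\medskip\noindent
\emph{Number of cuts.} If any cut is added, then $K\ne\emptyset$. Let $r^*$ be the least radius of a point of $K$. Let $f_i\le0$ now denote the $i$th cut added, with coefficients $\gamma_i,a_i,b_i$, and let $t_i$ and $r_i$ be the center and radius of the minimizer $z$ from which its lifting step started. Then $r_i<\hat f_i(t_i)$, and $r_i\le r^*$ since $K\subseteq P$. The point with center $t_i$ and radius $\hat f_i(t_i)$ lies in $K$. Hence $\hat f_i(t_i)\ge r^*$, and this point satisfies every cut. Since each minimizer satisfies all earlier cuts, we obtain the following analogue of~\eqref{eq:key}:
\[
\hat f_j(t_i)\le\hat f_i(t_i)\qquad\text{and}\qquad\hat f_j(t_j)>r_j\ge\hat f_i(t_j)\qquad\text{for all }i<j.
\]
It follows that the $t_i$ are distinct and that the $\hat f_i$ have distinct slopes. In particular, at most one cut has $a_i=b_i$, and we discard it. For the others put $\xi_i=t_i$, $\mu_i=a_i+b_i$ and
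\[
\phi_i(\xi)=\hat f_i(\xi)-r^*=\frac{(\gamma_i-\mu_ir^*)-(b_i-a_i)\xi}{\mu_i}.
\]
Group the indices by the interval $[2^m,2^{m+1})$, $m\in\mathbb{Z}$, that contains $\mu_i$. By the inequalities above, each group satisfies the hypotheses of Lemma~\ref{lem:newton} with $v=v_{r^*}$, so it has $O(n^2\log n)$ members. Each $\mu_i$ is a positive signed sum of the vector $1/w$. Applying Lemma~\ref{lem:goemans} to one $\mu_i$ from every second nonempty group, in decreasing order, shows that there are $O(n\log n)$ groups. So there are $O(n^3\log^2n)$ cuts, and $O(n^5\log^3n)$ calls in all.

\medskip\noindent
\emph{Running time.} By Lemmas~\ref{lem:cut} and~\ref{lem:lp}, the number of arithmetic operations is polynomial in $n$. Every point at which $\cO$ is called is computed by a constant number of operations from a minimizer $z$ and at most one member of $\cA$. As in Theorem~\ref{thm:main}, all numbers therefore have polynomial size for rational input.
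\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions}
\label{sec:conclusions}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Minimizing the weighted span is a linear program in two variables for which the oracle supplies a most violated cut. This alone gives the theorem of B\'erczi, Mendoza-Cadena and Varga with $O(W^2)$ calls, and lifting each iterate to the boundary makes the number of calls independent of the weights. We have not tried to optimize the exponent in Theorem~\ref{thm:strong}. The look-ahead Newton method of Dadush, Koh, Natura and V\'egh~\cite{DKNV} is a natural tool for lowering it.

\begin{thebibliography}{99}\small

\bibitem{AO}
R.~K. Ahuja and J.~B. Orlin.
Inverse optimization.
\emph{Operations Research}, 49(5):771--783, 2001.

\bibitem{I}
K.~B\'erczi, L.~M. Mendoza-Cadena, and K.~Varga.
Newton-type algorithms for inverse optimization I: weighted bottleneck Hamming distance and $\ell_\infty$-norm objectives.
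arXiv:2302.13411, 2023.

\bibitem{II}
K.~B\'erczi, L.~M. Mendoza-Cadena, and K.~Varga.
Newton-type algorithms for inverse optimization II: weighted span objective.
arXiv:2302.13414, 2023.

\bibitem{BCZ}
M.~Bodur, T.~C.~Y. Chan, and I.~Y. Zhu.
Inverse mixed integer optimization: polyhedral insights and trust region methods.
\emph{INFORMS Journal on Computing}, 34(3), 2022.

\bibitem{BR}
A.~Bulut and T.~K. Ralphs.
On the complexity of inverse mixed integer linear optimization.
\emph{SIAM Journal on Optimization}, 31(4), 2021.

\bibitem{BT}
D.~Burton and Ph.~L. Toint.
On an instance of the inverse shortest paths problem.
\emph{Mathematical Programming}, 53:45--61, 1992.

\bibitem{CG}
E.~W. Cheney and A.~A. Goldstein.
Newton's method for convex programming and Tchebycheff approximation.
\emph{Numerische Mathematik}, 1:253--268, 1959.

\bibitem{DKNV}
D.~Dadush, Z.~K. Koh, B.~Natura, and L.~A. V\'egh.
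An accelerated Newton--Dinkelbach method and its application to two variables per inequality systems.
\emph{Mathematics of Operations Research}, 48(4):1934--1958, 2023. Numbering as in arXiv:2004.08634.

\bibitem{GLS}
M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver.
\emph{Geometric Algorithms and Combinatorial Optimization}.
Springer, 1988.

\bibitem{Heu}
C.~Heuberger.
Inverse combinatorial optimization: a survey on problems, methods, and results.
\emph{Journal of Combinatorial Optimization}, 8:329--361, 2004.

\bibitem{Kel}
J.~E. Kelley, Jr.
The cutting-plane method for solving convex programs.
\emph{Journal of the Society for Industrial and Applied Mathematics}, 8(4):703--712, 1960.

\bibitem{Rad}
T.~Radzik.
Fractional combinatorial optimization.
In D.-Z. Du and P.~M. Pardalos, editors, \emph{Handbook of Combinatorial Optimization}, volume~1, pages 429--478. Kluwer, 1998.

\bibitem{Vei}
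A.~F. Veinott, Jr.
The supporting hyperplane method for unimodal programming.
\emph{Operations Research}, 15(1):147--152, 1967.

\bibitem{Wang}
L.~Wang.
Cutting plane algorithms for the inverse mixed integer linear programming problem.
\emph{Operations Research Letters}, 37(2):114--116, 2009.

\bibitem{WYZ}
Q.~Wang, X.~Yang, and J.~Zhang.
A class of inverse dominant problems under weighted $l_\infty$ norm and an improved complexity bound for Radzik's algorithm.
\emph{Journal of Global Optimization}, 34:551--567, 2006.

\bibitem{ZL}
J.~Zhang and Z.~Liu.
A general model of some inverse combinatorial optimization problems and its solution method under $l_\infty$ norm.
\emph{Journal of Combinatorial Optimization}, 6:207--227, 2002.

\end{thebibliography}

\end{document}
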